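\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\kde}{kde}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\avg}{avg}
\newcommand{\Paragraph}[1]{\paragraph*{\textsf{#1:}}}

\title{Coresets for Kernel Regression: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel regression predicts a value at a query point by a weighted average over an entire data set. Zheng and Phillips proved that a random sample, whose size does not depend on the number of data points, preserves this prediction simultaneously at all queries where the data has density at least $\rho$.

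We give a short proof of their theorem. It rests on one identity for the regression error, the Fourier transform of the Gaussian, and Jensen's inequality. The only concentration it needs is that of an average of bounded real numbers, which we also prove. For the Gaussian kernel it shows that $8\ln(4/\delta)/(\eps\rho)^2$ samples give error $\eps$ with probability $1-\delta$, in every dimension. The same identity handles grid aggregation and, with a standard chaining argument, every kernel that decreases with distance.
\end{abstract}

\section{Introduction}

Kernel regression~\cite{Nad64,Wat64} smooths scalar-valued data without fitting a parametric model. The price is that each evaluation reads every data point. Zheng and Phillips~\cite{ZP17} showed that a small random sample can stand in for the data, with a worst case guarantee over the queries. Two things make this harder than a Chernoff bound: the estimate is a ratio whose denominator is random, and there are infinitely many queries. This paper removes each obstacle in a few lines.

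\subsection{Basic Definitions}

The input is a finite set $P\subset\R^{d+1}$. Each $p\in P$ has a location $p_x\in\R^d$ and a value $p_y\in\R$. A \emph{kernel} is a function $K:\R^d\times\R^d\to[0,1]$. As in~\cite{ZP17}, it is by default the Gaussian $K(x,q)=\exp(-\|x-q\|^2/\sigma^2)$.

Write $\avg_Q[f]$ for the mean of $f(p)$ over $p\in Q$, respecting multiplicities or weights if $Q$ has them. The \emph{kernel density estimate} and the \emph{kernel regression} of $Q$ at a query $q\in\R^d$ are
\[
\kde_Q(q)=\avg_Q[K(p_x,q)]
\qquad\text{and}\qquad
\reg_Q(q)=\frac{\avg_Q[K(p_x,q)\,p_y]}{\kde_Q(q)}.
\]

\subsection{Coresets}

Let $M=\max_{p,p'\in P}|p_y-p'_y|$, and let $\rho,\eps,\delta\in(0,1)$ throughout. A set $S$ is a \emph{$(\rho,\eps)$-coreset} of $P$, also called a $(\rho,\eps)$-approximation for kernel regression, if
\[
|\reg_P(q)-\reg_S(q)|\le\eps M
\qquad\text{for all $q\in\R^d$ with $\kde_P(q)\ge\rho$.}
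\]
The main theorem of Zheng and Phillips~\cite[Section 3.1]{ZP17} says that a uniform sample from $P$ of size
\begin{equation}\label{eq:ZP}
O\Big(\frac{1}{\eps^2\rho^2}\big(d\log(1/\rho)+\log(2/\delta)\big)\Big)
\end{equation}
is a $(\rho,\eps)$-coreset with probability at least $1-\delta$.

\subsection{Our Approach}

To remove the ratio, we center the values at the \emph{sample's own prediction} $\reg_S(q)$. The sample's kernel sum then vanishes, and the full data's kernel sum is the regression error times $\kde_P(q)$. So we only divide by $\kde_P(q)$, which is at least $\rho$ by assumption.

To remove the queries, we write the Gaussian as an average of random cosine waves. The query changes the amplitude of each wave but not the distribution of the waves. Hence one number, the mean sampling error over the waves, bounds the error at all queries. By Jensen's inequality this mean obeys the same exponential moment bound as the error on a single wave.

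\subsection{Our Results}

Theorem~\ref{thm:main} shows that $8\ln(4/\delta)/(\eps\rho)^2$ samples suffice, drawn with or without replacement. Since $\ln(4/\delta)\le2\ln(2/\delta)$, this gives~\eqref{eq:ZP} for all values of the parameters, and it removes the term $d\log(1/\rho)$. The complete proof consists of Lemma~\ref{lem:center}, Lemma~\ref{lem:mgf} and Theorem~\ref{thm:main}.

The rest of the paper is not needed for that proof. It covers the other kernels to which the argument of~\cite{ZP17} applies, such as the Laplace, Triangle and Epanechnikov kernels (Theorem~\ref{thm:link}), and their method \textbf{G-Aggregate} (Theorem~\ref{thm:grid}).

\subsection{Related Work}

The proof in~\cite{ZP17} starts from the relative approximation theorem for range spaces~\cite{LLS01}. It carries this over to the denominator by a charging argument that extends one of Joshi \emph{et al.}~\cite{JKPV11}. It treats the numerator separately by slicing the values into levels, and then bounds the quotient from both sides.

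The shortest earlier route we know goes through a reproducing kernel Hilbert space. For density estimates it gives a sample size $O(\eps^{-2}\log(1/\delta))$; see Lopez-Paz \emph{et al.}~\cite{LMST15} and the account of Phillips and Tai~\cite{PT18}. Gong, Choi and Dwivedi~\cite{GCD24} embed the numerator and denominator of kernel regression in one such space. Cohen~\cite[Theorem 3.7]{Coh26} uses this kind of embedding to analyze uniform sampling for softmax attention, with constant success probability. Together with McDiarmid's inequality these arguments yield the order of our bound, so we do not regard its independence of $d$ as new. That route builds a feature map, bounds the expected norm of a vector-valued error, concentrates the norm by a martingale inequality, and bounds the sampled denominator from below. The proof of Theorem~\ref{thm:main} has none of these four steps. It works directly with two facts that lie underneath them: the Fourier formula, which shows that a feature map exists, and Hoeffding's lemma, from which McDiarmid's inequality is derived.

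Our ingredients are classical, and the contribution is their combination. Parzen~\cite{Par62} used the Fourier transform to bound a supremum over queries in proving uniform consistency of density estimates, and Bierens~\cite{Bie83} did so for regression. The form with a random phase is from Rahimi and Recht~\cite{RR07}. Averaging an exponential moment bound over a fixed distribution is familiar from PAC-Bayesian analysis. Studying a ratio $a/b$ through $a-tb$ is Fieller's device~\cite{Fie54}. It is usually applied with $t$ equal to the true ratio, as in~\cite[Lemma 3.5]{Coh26}, which leaves the sampled denominator to be controlled.

\section{Subset Selection Methods}

We analyze two of the constructions in~\cite{ZP17}.

\Paragraph{Random sampling}
The multiset $S$ consists of $s$ independent uniform draws from $P$. Sampling without replacement is treated after Theorem~\ref{thm:main}.

\Paragraph{G-Aggregate}
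Divide $\R^d$ into cubes of side $\gamma$. Each cube that contains data contributes the mean of its data points to $S$, weighted by their number. Both the locations and the values are averaged.

\section{Analysis}

After a change of units we may assume that all values lie in $[0,1]$ and that the allowed error is $\eps$. (If $M=0$, the two regressions agree wherever they are defined.) Denote the error of $S$ on a function $f$ by
\[
D[f]=\avg_P[f]-\avg_S[f],
\]
which is linear in $f$.

\Paragraph{Structural results}
We need only one. It is deterministic and holds for every kernel. For the Gaussian, its condition $\kde_S(q)>0$ is automatic.

\begin{lemma}\label{lem:center}
Let $q$ satisfy $\kde_P(q)\ge\rho$ and $\kde_S(q)>0$. If
\begin{equation}\label{eq:test}
\big|D[K(p_x,q)(p_y-t)]\big|\le\eps\rho
\end{equation}
for $t=0$ and for $t=1$, then $|\reg_P(q)-\reg_S(q)|\le\eps$.
\end{lemma}

\begin{proof}
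The left side of~\eqref{eq:test} is convex in $t$, so~\eqref{eq:test} also holds for $t=\reg_S(q)\in[0,1]$. For this $t$ the average over $S$ is zero, and so
\[
D[K(p_x,q)(p_y-t)]=\kde_P(q)\,\big(\reg_P(q)-\reg_S(q)\big).\qedhere
\]
\end{proof}

\subsection{Accuracy of Random Sampling}

We first recall Hoeffding's bound~\cite{Hoe63} for one fixed function, with its usual proof.

\begin{lemma}\label{lem:mgf}
For $f:P\to[-1,1]$ and $\lambda\in\R$, a random sample $S$ of size $s$ satisfies $\E_S\,e^{\lambda D[f]}\le e^{\lambda^2/(2s)}$.
\end{lemma}

\begin{proof}
Let $\psi(u)=\ln\avg_P[e^{u(\avg_P[f]-f)}]$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(u)\le1$, because it is the variance of $f$ when $P$ is weighted in proportion to $e^{-uf}$. So $\psi(u)\le u^2/2$, and by independence $\E_S\,e^{\lambda D[f]}=e^{s\psi(\lambda/s)}\le e^{\lambda^2/(2s)}$.
\end{proof}

This already suffices for all queries at once.

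\begin{theorem}\label{thm:main}
Let $K$ be the Gaussian kernel, with any bandwidth and in any dimension. With probability at least $1-\delta$, a uniform random sample $S$ of size
\[
s\ge\frac{8}{\eps^2\rho^2}\ln\frac4\delta
\]
is a $(\rho,\eps)$-coreset of $P$.
\end{theorem}

\begin{proof}
Consider the random wave $c(x)=\cos(\langle\omega,x\rangle+b)$, where $\omega\sim N(0,2\sigma^{-2}I_d)$ and $b$ is uniform in $[0,2\pi]$, independent of each other and of $S$. We have
\[
2c(x)c(q)=\cos\langle\omega,x-q\rangle+\cos(\langle\omega,x+q\rangle+2b).
\]
The first term has mean $K(x,q)$, by the formula for the characteristic function of a normal vector. The second has mean zero. Thus $K(x,q)=2\,\E_c[c(x)c(q)]$.

Fix $t\in\{0,1\}$. Set $X_c=D[c(p_x)(p_y-t)]$ and $Z=\E_c|X_c|$, neither of which involves a query. For every $q\in\R^d$, linearity gives
\[
\big|D[K(p_x,q)(p_y-t)]\big|=2\,\big|\E_c[c(q)X_c]\big|\le2Z.
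\]
For $\lambda>0$, Jensen's inequality and then Lemma~\ref{lem:mgf}, applied for each fixed $c$, give
\[
\E_S\,e^{\lambda Z}\le\E_c\,\E_S\,e^{\lambda|X_c|}
\le\E_c\,\E_S\big[e^{\lambda X_c}+e^{-\lambda X_c}\big]\le2e^{\lambda^2/(2s)}.
\]
By Markov's inequality with $\lambda=s\eps\rho/2$, we get $\Pr[2Z>\eps\rho]\le2e^{-s\eps^2\rho^2/8}\le\delta/2$. So with probability at least $1-\delta$, inequality~\eqref{eq:test} holds for both values of $t$ and all $q$. Lemma~\ref{lem:center} finishes the proof.
\end{proof}

\Paragraph{Other ways to sample}
The proof uses the distribution of $S$ only through Lemma~\ref{lem:mgf}. That lemma also holds without replacement~\cite{Hoe63}, as a known coupling~\cite{BPS18} shows. Draw independently until $s\le|P|$ distinct points have appeared. Let $S$ be the set of these points, and let $S'$ be the first $s$ draws, with error $D'$. Then $S$ is a uniform subset of size $s$. Given $S$, each draw in $S'$ is uniform on $S$ by symmetry, so $\E[D'\mid S]=D$. Jensen's inequality now gives
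\begin{equation}\label{eq:convex}
\E\,\Phi(D)\le\E\,\Phi(D')\qquad\text{for every convex function $\Phi$,}
\end{equation}
and in particular for $\Phi(D)=e^{\lambda D[f]}$.

Lemma~\ref{lem:mgf} holds as well if $P$ is split into $s$ equal blocks and one point is drawn uniformly and independently from each: bound $\psi$ in each block and multiply. So Theorem~\ref{thm:main} covers the version of the \textbf{Z-order} method that samples its blocks independently, for which~\cite{ZP17} gives no regression bound.

\Paragraph{Other kernels}
The proof applies unchanged to any positive kernel of the form $K(x,q)=\E_\omega\cos\langle\omega,x-q\rangle$. This includes the Laplace kernel $e^{-\|x-q\|/\sigma}$, for which $\omega$ is multivariate Cauchy.

For more general kernels we average over level sets in place of waves. Following~\cite{JKPV11}, call $K$ \emph{linked} to a family $\mathcal R$ of subsets of $P$ if $\mathcal R$ contains
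\[
R_{q,\tau}=\{p\in P: K(p_x,q)\ge\tau\}\qquad\text{for all $q\in\R^d$ and $\tau\in(0,1]$.}
\]
Every non-increasing function of $\|x-q\|$ is linked to the family cut out by balls, whose VC-dimension is at most $d+1$.

\begin{theorem}\label{thm:link}
Let $K$ be linked to a family $\mathcal R$ of VC-dimension at most $\nu$, where $\nu\ge1$. With probability at least $1-\delta$, a uniform random sample $S$ of size $s\ge128\,(14\nu+\ln(4/\delta))/(\eps\rho)^2$ is a $(\rho,\eps)$-coreset of $P$.
\end{theorem}

\begin{proof}
We use the classical additive sampling bound for range spaces, stated and proved as Lemma~\ref{lem:vc} in the appendix. Apply it with $\eta=\eps\rho/2$ to the four weight functions $\pm(p_y-t)$, $t\in\{0,1\}$. With probability at least $1-\delta$, it gives $|D[\one_R(p)(p_y-t)]|\le\eps\rho/2$ for all $R\in\mathcal R$ and both $t$. Since $K(p_x,q)=\int_0^1\one_{R_{q,\tau}}(p)\,d\tau$, integrating gives
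\[
\big|D[K(p_x,q)(p_y-t)]\big|\le\eps\rho/2\qquad\text{for all $q$ and both $t$.}
\]
Subtracting the two cases shows $|\kde_P(q)-\kde_S(q)|\le\eps\rho<\rho$. So $\kde_S(q)>0$ whenever $\kde_P(q)\ge\rho$, and Lemma~\ref{lem:center} applies.
\end{proof}

With $\nu=d+1$, this is~\eqref{eq:ZP} with $d$ in place of $d\log(1/\rho)$. For this comparison $\log(1/\rho)$ is read as at least $1$. The argument of~\cite{ZP17} needs the same reading, since its numerator step uses on the order of $d/(\eps\rho)^2$ samples.

\subsection{Accuracy of Grid-Based Approaches}

Lemma~\ref{lem:center} also gives the grid bound of~\cite{ZP17}. Let $\Delta=\max_{p,p'\in P}\|p_x-p'_x\|/\sigma$.

\begin{theorem}\label{thm:grid}
For the Gaussian kernel, \textbf{G-Aggregate} with $\gamma=\eps\rho\sigma/\sqrt d$ returns a $(\rho,\eps)$-coreset of size at most $(2+\sqrt d\,\Delta/(\eps\rho))^d$.
\end{theorem}

\begin{proof}
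Let $\bar p_x$ be the mean location in the cube of $p$, so that $\|p_x-\bar p_x\|\le\gamma\sqrt d$. Because the values are averaged within each cube,
\[
D[K(p_x,q)(p_y-t)]=\avg_P\big[(K(p_x,q)-K(\bar p_x,q))(p_y-t)\big].
\]
The slope of the Gaussian is at most $\sqrt{2/e}/\sigma<1/\sigma$, so~\eqref{eq:test} holds for $t=0,1$, and Lemma~\ref{lem:center} applies. Along each axis the data meets at most $2+\Delta\sigma/\gamma$ grid intervals, which bounds the size.
\end{proof}

The averaging of values matters. In~\cite{ZP17} the guarantee is also stated for \textbf{Grid}, which keeps one random point per cube, and there it does not hold as stated: two points at the same location with values $0$ and $1$ give error $1/2$ for every $\gamma$. We do not analyze the variant \textbf{Aggregate-Neighbor}.

\section{Conclusion}

Centering at the coreset's own prediction reduces the regression guarantee to two linear conditions per query. For the Gaussian kernel, an average over waves controls these conditions at all queries, and Hoeffding's lemma controls that average. This proves the sampling theorem of Zheng and Phillips with an explicit constant and no dependence on the dimension. We do not claim that the factor $1/\rho^2$ is optimal.

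\appendix

\section{Weighted Approximations for Range Spaces}

This appendix is used only for Theorem~\ref{thm:link}. It proves the classical $\eps$-approximation theorem~\cite{Tal94,LLS01}, which~\cite{ZP17} cites without proof, with a bounded weight carried along. The argument is standard symmetrization followed by Dudley's packing bound and chaining~\cite{Dud78}; see~\cite{CM20} for another elementary treatment. We use the Sauer--Shelah lemma~\cite{Sau72}: for $m\ge\nu$, a family of VC-dimension at most $\nu$ has at most $(em/\nu)^\nu$ distinct intersections with any set of at most $m$ points.

\begin{lemma}\label{lem:vc}
Let $\mathcal R$ be a nonempty family of subsets of $P$ of VC-dimension at most $\nu$, where $\nu\ge1$. Let $w:P\to[-1,1]$ and $\eta>0$. A uniform sample of size $s$, with or without replacement, satisfies
\[
\Pr\Big[\max_{R\in\mathcal R}D[w\one_R]>\eta\Big]\le\exp(14\nu-s\eta^2/32).
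\]
\end{lemma}

\begin{proof}
Put $f_R=w\one_R$ and $W=\max_RD[f_R]$. We show that $\E\,e^{\lambda W}\le\exp(14\nu+8\lambda^2/s)$ for $\lambda>0$. The lemma then follows from Markov's inequality with $\lambda=s\eta/16$. By~\eqref{eq:convex} we may take the sample points $p_1,\dots,p_s$ to be independent.

\emph{Symmetrization.}
Let $p'_1,\dots,p'_s$ be an independent copy of the sample, and let $\xi_1,\dots,\xi_s$ be independent uniform signs. Then
\[
\E\,e^{\lambda W}
\le\E\exp\Big(\frac\lambda s\max_R\sum_i\xi_i\big(f_R(p'_i)-f_R(p_i)\big)\Big)
\le\E\exp\Big(\frac{2\lambda}s\max_R\sum_i\xi_if_R(p_i)\Big).
\]
The first step uses Jensen's inequality and the symmetry between $p_i$ and $p_i'$. The second splits the maximum in two and uses Cauchy--Schwarz. Now fix the sample. Let $\mathcal F$ be the family of index sets $\{i:p_i\in R\}$ with $R\in\mathcal R$, which has VC-dimension at most $\nu$. Let $Y(A)=\sum_{i\in A}\xi_iw(p_i)$ and $\mu=2\lambda/s$. It remains to show
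\begin{equation}\label{eq:chain}
\ln\E_\xi\exp\Big(\mu\max_{A\in\mathcal F}Y(A)\Big)\le14\nu+2\mu^2s.
\end{equation}

\emph{Packing.}
For $k\ge1$, let $N_k$ be a maximal subfamily of $\mathcal F$ in which any two sets differ in more than $s4^{-k}$ indices. Write $|N_k|=e^{\nu L}$. We claim that $L\le7k$, and may assume $L\ge1$. Draw $m=\lceil2\cdot4^k\nu L\rceil$ indices uniformly and independently. Two given members of $N_k$ agree on all of them with probability at most $e^{-m4^{-k}}\le|N_k|^{-2}$. So some choice of indices distinguishes all the members, and the Sauer--Shelah lemma gives $e^L\le em/\nu\le3e\,4^kL$. Since $L\le e^{L/2}$, we obtain $L\le2\ln(3e\,4^k)\le7k$.

\emph{Chaining.}
Let $N_0=\{\emptyset\}$, and choose $\ell$ with $4^\ell>s$, so that $N_\ell=\mathcal F$. Each $A\in N_k$ has a parent $A'\in N_{k-1}$ that differs from it in at most $s4^{1-k}$ indices. This is trivial for $k=1$ and follows from maximality for $k>1$. Let $Y_k=\max_{A\in N_k}(Y(A)-Y(A'))$. Following parents gives $\max_{A\in\mathcal F}Y(A)\le\sum_{k=1}^\ell Y_k$. Bounding a maximum by a sum and using $\cosh z\le e^{z^2/2}$ gives
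\[
\ln\E_\xi\,e^{uY_k}\le7k\nu+u^2s4^{1-k}/2\qquad\text{for $u>0$.}
\]
As $\sum_{k=1}^\ell2^{-k}\le1$, H\"older's inequality with exponents $2^k$ bounds the left side of~\eqref{eq:chain} by
\[
\sum_{k=1}^\ell2^{-k}\ln\E_\xi\,e^{2^k\mu Y_k}
\le\sum_{k\ge1}2^{-k}\big(7k\nu+2\mu^2s\big)=14\nu+2\mu^2s.\qedhere
\]
\end{proof}

\end{document}
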